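# Hybrid Learning with Constrained Adversaries from Labels Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hybrid learning model of Okoroafor, Kleinberg and Kim (2026), features are i.i.d. from an unknown distribution, and in each round an adversary picks a labeling function from a known class $\mathcal R$. The learner, who competes with a class $\mathcal H$, is then shown that entire function. We ask what happens when it is shown only the label.

When the function is visible, an improper learner has in-expectation regret $O(\sqrt T)$ for all $\mathcal H$ and $\mathcal R$. With labels alone, we show that the regret is governed by the largest size $d$ of a set pseudo-shattered by both classes, and that $d$ appears in the exponent. For every $d\ge2$, the optimal worst-case regret is
$$\Theta_d\big(T^{(3d+1)/(4d+2)}\big).$$
Neither class needs to be learnable on its own. For binary classes, sublinear regret is possible exactly when the mutual VC dimension is finite. We also obtain regret $O(d^{1/12}T^{11/12})$ efficiently from separate optimization oracles for the two classes. Our main tool turns an unlabeled sample into a short list of classifiers that approximates all members of a partial concept class simultaneously.

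## 1 Introduction

Hybrid online learning combines random features with adversarial labels (Lazaric and Munos, 2009). Okoroafor, Kleinberg and Kim (2026), henceforth OKK, study a version in which the labels of round $t$ come from a function $r_t$ in a fixed class $\mathcal R$. They give an oracle-efficient learner whose regret scales with the Rademacher complexity of the losses generated jointly by $\mathcal H$ and $\mathcal R$.

Their model changes the classical one in two ways. It constrains the adversary, and it reveals the whole function $r_t$ after each round. Their algorithm uses the second change when it evaluates $r_t$ on all earlier features. In many applications, however, one observes the outcome for the current instance and never the rule that produced it.

This paper asks what the constraint is worth by itself. The answer also addresses a direction raised by OKK: whether the mutual VC dimension of Hu and Peale (2023) characterizes hybrid learning.

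### 1.1 Problem Formulation

Let $\mathcal H,\mathcal R\subseteq[0,1]^{\mathcal X}$ be known, nonempty classes. We take $\mathcal X$ countable to avoid questions of measurability. An unknown distribution $\mathcal D$ on $\mathcal X$ is fixed. In round $t=1,\dots,T$:

1. The learner chooses any function $h_t:\mathcal X\to[0,1]$.
2. The adversary, knowing $\mathcal D$, the history and $h_t$, chooses $r_t\in\mathcal R$.
3. A fresh $x_t\sim\mathcal D$ is drawn, and the learner observes $x_t$ and the label $r_t(x_t)$.

We use the *in-expectation regret* of OKK,
$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathbb E_{x\sim\mathcal D}\,\ell(h_t(x),r_t(x))-\inf_{h\in\mathcal H}\sum_{t=1}^T\mathbb E_{x\sim\mathcal D}\,\ell(h(x),r_t(x)).$$
The *minimax regret* of $(\mathcal H,\mathcal R)$ is the best bound on $\mathbb E\,\mathrm{Reg}(T)$ that a learner can guarantee for all distributions and adversaries.

The loss $\ell(a,y)$ is convex and $L$-Lipschitz in $a$. We call it *monotone* if, whenever $a<a'$, the map $y\mapsto\ell(a',y)-\ell(a,y)$ is monotone on the values taken by $\mathcal R$. Examples are the absolute loss, the squared loss, and the *disagreement loss* $a+y-2ay$, which extends the zero-one loss bilinearly. If $\mathcal R$ is binary, every loss is monotone.

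Three observations explain this formulation. The last two use the disagreement loss.

- **Seeing $r_t$ makes every pair easy.** The learner can run online gradient descent (Zinkevich, 2003) separately at each $x$, on the losses $\ell(\cdot,r_t(x))$. Averaging over $x$ gives $\mathrm{Reg}(T)\le L\sqrt T$.
- **Improper predictions are necessary.** Let $\mathcal R$ contain only the constant $1$. Let $|\mathcal X|=4n$ with $n\ge4T$, and let $\mathcal H$ consist of the indicators of $n$-element sets. If $\mathcal D$ is uniform on a random such set, any learner confined to $\mathrm{conv}(\mathcal H)$ has expected regret at least $T/2$.
- **Regret on the realized sample behaves differently.** If $\mathcal R$ consists of the constants $0$ and $1$, the adversary can label by coin flips. On a large domain, $\mathcal H=\{0,1\}^{\mathcal X}$ fits these flips in hindsight, so realized regret is linear.

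### 1.2 Overview of Results

A class $\mathcal F$ *pseudo-shatters* a finite set $U$ if, for some thresholds $(\tau_x)_{x\in U}$, every binary pattern on $U$ has the form $\mathbf 1[f(x)\ge\tau_x]$ with $f\in\mathcal F$. The *mutual dimension* of two classes is the largest size of a set that both pseudo-shatter, each with its own thresholds. For binary classes this is the mutual VC dimension.

It can be small when both classes have infinite dimension. For example, the indicators of cliques and of independent sets in any graph have mutual dimension at most one.

Define
$$\alpha(d)=\frac{3d+1}{4d+2}=\frac34-\frac1{8d+4}.$$
The first values are $2/3$, $7/10$ and $5/7$.

**Theorem 1.1.** *Let $(\mathcal H,\mathcal R)$ have mutual dimension at most $d$, where $d\ge2$, and let $\ell$ be monotone. There is a learner with*
$$\mathbb E\,\mathrm{Reg}(T)=O\big(L\,d^{1/4}\,T^{\alpha(d)}\big).$$
*For $d=1$ the bound holds with an extra factor $\log(2T)$.*

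One might expect a rate of $\sqrt{dT}$. Up to logarithms, that rate is achievable for binary classes if $\mathcal H$ itself has dimension $d$, or if $r_t$ never changes. Nevertheless, the exponent in Theorem 1.1 is optimal for every $d$.

**Theorem 1.2.** *For the disagreement loss, the following hold even if $\mathcal D$ is known and the $r_t$ are i.i.d. from an unknown distribution.*

*(a) For each $d\ge1$, some pair of mutual dimension at most $d$ has minimax regret at least $c_dT^{\alpha(d)}$ for all $T$, where $c_d>0$.*

*(b) For each $d\ge2$, some binary pair of mutual dimension at most $d$ has minimax regret at least $c_dT^{\alpha(d-1)}$ for all $T$.*

*(c) If $\log_2(12T)\le d\le T$, some binary pair of mutual dimension at most $d$ has minimax regret $\Omega\big((d/\log T)^{1/4}T^{3/4}\big)$.*

These bounds concern the hardest pair of a given dimension. For an individual pair we get a characterization of learnability.

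**Corollary 1.3.** *Under the disagreement loss, a binary pair has minimax regret $o(T)$ if and only if its mutual VC dimension is finite.*

The learner of Theorem 1.1 is inefficient. At a slower rate, it is enough to be able to optimize over each class separately.

**Theorem 1.4.** *Let $(\mathcal H,\mathcal R)$ have mutual dimension at most $d$, where $d\ge1$ is known. For the disagreement loss, there is a polynomial-time learner with $\mathbb E\,\mathrm{Reg}(T)=O(d^{1/12}T^{11/12})$ that makes $O(T^{7/6})$ calls to linear optimization oracles for $\mathcal H$ and $\mathcal R$.*

We do not know whether an oracle-efficient learner can attain $\alpha(d)$, or where the exponent for binary pairs lies in $[\alpha(d-1),\alpha(d)]$.

The main ingredient of Theorem 1.1 is a covering result for partial concept classes, which are defined in Section 1.4.

**Proposition 1.5.** *Let $\mathcal C$ be a partial concept class of VC dimension at most $k$, and let $m,\lambda\ge1$ be integers. There is a map from unlabeled samples $S\in\mathcal X^m$ to lists $\mathcal L(S)$ of at most $m9^\lambda$ binary functions such that, for every $\mathcal D$,*
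$$\mathbb E_{S\sim\mathcal D^m}\ \sup_{c\in\mathcal C}\ \min_{f\in\mathcal L(S)}\mathrm{err}(f,c)=O\Big(\frac k\lambda+\sqrt{\frac\lambda m}\Big).$$

The supremum is inside the expectation. The concept may therefore be chosen after the sample is seen, and it may be undefined at every sample point.

### 1.3 Technical Overview

Thresholding reduces the problem to binary hypotheses and linear gains $g_t$. The total gain of a fixed predictor then depends only on the average $g$ of the $g_t$. To compete with $h$ up to $\varepsilon$ per round, a predictor needs to agree with $h$ only where $h$ makes the decision favored by $g$ and $|g|\ge\varepsilon$. This requirement is a partial concept.

A set shattered by such concepts is shattered by $\mathcal H$, so the adversary's class has dimension at most $d$ on it. A discrepancy bound then limits its size to $O(d\varepsilon^{-q})$, where $q=2d/(d+1)$. This suggests using $\exp(O(d\varepsilon^{-q}))$ experts. Balancing $\varepsilon T$ against $\sqrt{Td\varepsilon^{-q}}$ gives the exponent $\alpha(d)$.

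The difficulty is to construct the experts. The learner has only past features to work with, and the adversary chooses $g$ after seeing them. Uniform convergence would normally handle this dependence, but here it can fail for both classes.

We instead consider all realizable ways to label part of a sample, and predict from a random one. In the analysis, we require this labeling to be consistent with a short *fingerprint* of fresh examples from the target concept. A prediction error either eliminates the labeling or is a leave-one-out error on a realizable sequence. Eliminations are limited by the number of labelings. Leave-one-out errors are controlled for all fingerprints at once. This gives Proposition 1.5, which we apply separately to each dyadic scale of $|g|$.

### 1.4 Technical Preliminaries

We write $\langle f,g\rangle=\mathbb E_{\mathcal D}[fg]$ and $\|f\|^2=\langle f,f\rangle$. Convex hulls consist of finite combinations. Constants are universal unless they carry a subscript.

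**Partial Concepts.** A partial concept is a map $c:\mathcal X\to\{0,1,*\}$, where $*$ means undefined. A sequence of binary-labeled points is *realizable* by $\mathcal C$ if some $c\in\mathcal C$ takes exactly those labels. The VC dimension of $\mathcal C$ is the largest size of a set on which all binary labelings are realizable. A function $f$ *errs* on $c$ at $x$ if $c(x)\notin\{*,f(x)\}$. We write $\mathrm{err}(f,c)$ for the probability of this event under $\mathcal D$.

**Complexity Measures.** The pseudo-dimension of a class is the largest size of a set that it pseudo-shatters. Composing a class with a monotone function creates no new pseudo-shattered sets. With i.i.d. $x_i\sim\mathcal D$ and uniform signs $\sigma_i$, we set
$$\mathsf{rad}_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i).$$

**Linear Optimization Oracle.** Given points $z_i$ and real weights $v_i$, the oracle deterministically returns a member $f$ of its class that maximizes $\sum_iv_if(z_i)$.

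### 1.5 Comparison to Prior Work

Against unconstrained adversaries, regret $\tilde O(\sqrt{T\,\mathrm{VC}(\mathcal H)})$ is due to Lazaric and Munos (2009), whose scheme of epochs and experts we follow. Wu et al. (2023) treat real-valued classes. Oracle-efficient rates were obtained by Wu, Sima and Szpankowski (2024), and improved to $\tilde O(\sqrt T)$ for VC classes by Buzaglo and Hazan (2026) and Voitovych et al. (2026). All these results need $\mathcal H$ to be learnable. The bound of OKK needs uniform convergence of the joint loss class, as well as access to $r_t$. In return, it controls realized regret with predictions in $\mathrm{conv}(\mathcal H)$.

Hu and Peale (2023) introduced mutual dimensions and their connection to partial concepts. Our partial concepts are margin versions of their agreement hypotheses. Their source function is fixed throughout, and their online result requires finite mutual Littlestone dimension.

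Hopkins et al. (2024) run a learner on all labelings of a sample. The resulting list covers each concept fixed in advance, which is insufficient against our adversary. Alon, Hanneke, Moran and Waknine (2026) bound the size of approximate covers of partial classes on a given finite domain. Proposition 1.5 must cover every concept under an unknown distribution. Its proof borrows fingerprints from the hypergraph container method, particularly the random-independent-set approach of Campos and Samotij (2024). It also uses the forward and reverse martingale argument of Aden-Ali et al. (2023); see also Wu et al. (2023).

Rates that approach $n^{-1/4}$ as a dimension grows are familiar from i.i.d. classification with convex hulls (Yang, 1999; Blanchard, Lugosi and Vayatis, 2003). Alon, Gonen, Hazan and Moran (2021) related shattering by convex hulls to the discrepancy bounds of Matoušek (1995) and Alexander (1990). Lemmas 2.2 and 3.2 are variants of that connection, and our lower bound combines it with the method of Yang and Barron (1999). Our main contribution is the matching upper bound, which assumes only bounded mutual dimension and holds against an adaptive adversary.

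## 2 Hybrid Learning from Labels

### 2.1 In-Expectation Regret Guarantee for Linear Gains

In the *linear problem*, the adversary picks $g_t$ from a class $\mathcal G\subseteq[-1,1]^{\mathcal X}$. The learner plays $f_t:\mathcal X\to[0,1]$ and observes $(x_t,g_t(x_t))$. Its regret is $\sup_{h\in\mathcal H}\sum_t\langle h-f_t,g_t\rangle$.

**Theorem 2.1.** *Let $\mathcal H$ be binary and let $(\mathcal H,\mathcal G)$ have mutual dimension at most $d$. Algorithm 1 has expected regret $O(d^{1/4}T^{\alpha(d)})$ if $d\ge2$, and $O(T^{2/3}\log(2T))$ if $d=1$.*

For $\gamma\in(0,1]$, $h\in\mathcal H$ and $g\in\mathrm{conv}(\mathcal G)$, define
$$c^+_\gamma(x)=\begin{cases}1&h(x)=1,\ g(x)\ge\gamma\\0&h(x)=0,\ g(x)\le0\\ *&\text{otherwise,}\end{cases}\qquad c^-_\gamma(x)=\begin{cases}1&h(x)=0,\ g(x)\le-\gamma\\0&h(x)=1,\ g(x)\ge0\\ *&\text{otherwise.}\end{cases}$$
Let $\mathcal C^+_\gamma$ and $\mathcal C^-_\gamma$ be the classes obtained as $(h,g)$ varies. Put $q=2d/(d+1)$, so that $1/(q+2)=1-\alpha(d)$.

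**Overview of Algorithm 1.** An expert has two classifiers at each scale. One indicates where to predict $1$, and the other where to predict $0$. The expert follows the indication at the largest scale. Each epoch builds its experts from the earlier features and aggregates them with Hedge (Freund and Schapire, 1997).

> **Algorithm 1.** Play arbitrarily in round 1. For $m=1,2,4,\dots$, handle rounds $m+1,\dots,\min(2m,T)$ as follows. If $m<d$, play arbitrarily. Otherwise:
>
> 1. Set $S=(x_1,\dots,x_m)$, $\varepsilon=(d/m)^{1/(q+2)}$ and $\Lambda=d\varepsilon^{-q}=m\varepsilon^2$.
> 2. For each $j\ge0$ with $\gamma_j:=2^j\varepsilon\le1$, set $\lambda_j=\lceil2^{-j/6}\Lambda\rceil$. If $d=1$, use $\lambda_j=\lceil\Lambda\rceil$ instead.
> 3. Build lists $\mathcal L_j^\pm(S)$ for $\mathcal C^\pm_{\gamma_j}$ using Proposition 1.5 with parameter $\lambda_j$.
> 4. Form an expert $f$ for each choice of one function $f_j^\pm$ from every list. Let $j^\pm(x)$ be the largest $j$ with $f_j^\pm(x)=1$, or $-1$ if there is none, and set $f(x)=\mathbf 1[j^+(x)>j^-(x)]$.
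> 5. Run Hedge with gains $f(x_t)g_t(x_t)$, playing the weighted average of the experts.

**Lemma 2.2.** *The classes $\mathcal C_\gamma^\pm$ have VC dimension $O(d\gamma^{-q})$.*

The proof is in Appendix A.3. The next lemma shows that an error at scale $\gamma$ costs only $O(\gamma)$.

**Lemma 2.3.** *For every $h\in\mathcal H$, $g\in\mathrm{conv}(\mathcal G)$ and expert $f$,*
$$\langle h-f,g\rangle\le\varepsilon+2\sum_j\gamma_j\big(\mathrm{err}(f_j^+,c^+_{\gamma_j})+\mathrm{err}(f_j^-,c^-_{\gamma_j})\big).$$

*Proof.* Consider $x$ with $(h(x)-f(x))g(x)>\varepsilon$, and choose $j$ with $\gamma_j\le|g(x)|\le2\gamma_j$. It suffices to find a classifier of index at least $j$ that errs at $x$.

Suppose $g(x)>0$, so that $h(x)=1$ and $f(x)=0$. If $f_j^+(x)=0$, then $f_j^+$ errs. Otherwise $i:=j^-(x)\ge j^+(x)\ge j$. Then $f_i^-(x)=1$ while $c^-_{\gamma_i}(x)=0$, so $f_i^-$ errs. The case $g(x)<0$ follows by exchanging the signs. ∎

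*Proof of Theorem 2.1.* Let $d\ge2$ and fix an epoch with $m\ge d$. Define
$$\Delta(S)=\varepsilon+2\sum_{j,\pm}\gamma_j\sup_{c\in\mathcal C^\pm_{\gamma_j}}\ \min_{f\in\mathcal L_j^\pm(S)}\mathrm{err}(f,c).$$
By Lemma 2.2, the classes at index $j$ have dimension $O(2^{-jq}\Lambda)$. Since $q\ge4/3$, $\lambda_j\le2m\varepsilon^2$ and $\sum_j\gamma_j\le2$, Proposition 1.5 gives
$$\mathbb E\,\Delta(S)=O\Big(\varepsilon+\varepsilon\sum_j2^{j(1-q+1/6)}+\varepsilon\sum_j\gamma_j\Big)=O(\varepsilon).$$
Apply Lemma 2.3 to the average of the $g_t$ over the epoch. On every play of the game, the best expert's total gain $\sum_t\langle f,g_t\rangle$ falls short of that of any $h\in\mathcal H$ by at most $m\Delta(S)$.

The number $N$ of experts satisfies $\log N=O(\Lambda+\log^2(2m))=O(\Lambda)$, because $\Lambda\ge m^{1/3}$. Hedge therefore has regret $O(\sqrt{m\Lambda})$ on the observed gains. Given the history before the epoch, the experts are fixed. For each expert $f$, the terms
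$$\langle f-f_t,g_t\rangle-(f(x_t)-f_t(x_t))\,g_t(x_t)$$
are bounded martingale differences. By the Azuma–Hoeffding inequality, the expected maximum of their sums over the experts is also $O(\sqrt{m\Lambda})=O(m\varepsilon)$.

The epoch thus contributes $O(m\varepsilon)=O(d^{1-\alpha(d)}m^{\alpha(d)})$, a bound that is trivial when $m<d$. Total regret is at most the sum of the regrets of the epochs, plus one. Since $d^{1-\alpha(d)}=O(d^{1/4})$, the claim follows.

For $d=1$, the same computation gives $\mathbb E\Delta(S)=O(\varepsilon\log(2m))$ and $\log N=O(\Lambda\log(2m))$. ∎

### 2.2 Proof of Theorem 1.1

For $i=1,\dots,T$, let
$$\psi_i(y)=\frac TL\Big(\ell\big(\tfrac{i-1}T,y\big)-\ell\big(\tfrac iT,y\big)\Big)\in[-1,1].$$
Let $\mathcal H_i=\{\mathbf 1[h\ge i/T]:h\in\mathcal H\}$ and $\mathcal G_i=\{\psi_i\circ r:r\in\mathcal R\}$. Both transformations are monotone, so $(\mathcal H_i,\mathcal G_i)$ has mutual dimension at most $d$. Run Algorithm 1 on each pair, obtaining $f_{t,i}$, and play $h_t=\frac1T\sum_if_{t,i}$.

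Convexity gives $\psi_1(y)\ge\dots\ge\psi_T(y)$. Among vectors $v\in[0,1]^T$ with mean $a$, the expression $\ell(0,y)-\frac LT\sum_iv_i\psi_i(y)$ is therefore minimized by filling the first coordinates. The minimum is the piecewise linear interpolant of $\ell(\cdot,y)$ at $a$, which is at least $\ell(a,y)$. Hence
$$\ell(h_t(x),y)\le\ell(0,y)-\frac LT\sum_if_{t,i}(x)\psi_i(y).$$
For $h\in\mathcal H$, rounding $h(x)$ down to the grid gives
$$\ell(h(x),y)\ge\ell(0,y)-\frac LT\sum_i\mathbf 1[h(x)\ge i/T]\,\psi_i(y)-\frac LT.$$
So $\mathrm{Reg}(T)$ is at most $L$ plus $L$ times the average regret in the $T$ linear problems. Theorem 2.1 completes the proof. ∎

## 3 Lower Bounds

Throughout this section the loss is the disagreement loss. The adversary hides a sign at each point by mixing its labeling functions.

**Lemma 3.1.** *Let $\mathcal D$ be uniform on an $n$-point set $U$ shattered by a binary class $\mathcal H$. Let $\sigma\in\{\pm1\}^U$ be uniform. Given $\sigma$, let the $r_t$ be i.i.d. with mean $\frac12+\varepsilon\sigma$ on $U$. Let $I$ be the mutual information between $\sigma$ and the $T$ observations.*

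*If $I\le n/8$, every learner has $\mathbb E\,\mathrm{Reg}(T)\ge\varepsilon T/2$. If the labels are binary, then $I\le4\varepsilon^2T$.*

**Lemma 3.2.** *For all $p,n\ge1$, there are an $n$-point set $U\subset\mathbb R^p$ and a class $\mathcal E$ of halfspace indicators on $U$ with the following properties. The class contains both constants and has VC dimension at most $p$. For every $\sigma\in\{\pm1\}^U$, there are $A_\sigma,B_\sigma\in\mathrm{conv}(\mathcal E)$ with values in $[\frac14,\frac34]$ such that*
$$A_\sigma-B_\sigma=\beta\sigma,\qquad\beta=c_p\,n^{-(p+1)/(2p)}.$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 1.2.* Take $U$ and $\mathcal E$ from Lemma 3.2, with $n$ chosen below, and let $\mathcal H=\{0,1\}^U$. For (a), set $p=d$ and
$$\mathcal R=\{\tfrac12\pm\tfrac14(1+e):e\in\mathcal E\}.$$
For (b), set $p=d-1$ and $\mathcal R=\{\frac12\pm(e-\frac12):e\in\mathcal E\}$.

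*Dimension.* The class in (b) consists of halfspace indicators, so its dimension is at most $p+1=d$.

In (a), each function takes values either in $\{\frac34,1\}$ or in $\{0,\frac14\}$. Suppose that $p+1\ge2$ points are pseudo-shattered. If distinct points $x,x'$ have thresholds $\tau_x>\frac14$ and $\tau_{x'}\le\frac34$, no function has both $r(x)\ge\tau_x$ and $r(x')<\tau_{x'}$. So the thresholds all lie in $(\frac34,1]$ or all lie in $(0,\frac14]$. Since $0\in\mathcal E$, the resulting patterns are traces of $\mathcal E$ in the first case, and complements of traces in the second. Thus $\mathcal E$ shatters $p+1$ points, a contradiction.

*The adversary.* In each round it draws a fair sign. It then draws $e\in\mathcal E$ with mean $A_\sigma$ if the sign is $+$, and with mean $B_\sigma$ otherwise. The mean of the resulting $r_t$ is $\frac12+\beta\sigma/8$ in (a) and $\frac12+\beta\sigma/2$ in (b).

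*Information.* Each observation is a function of $(x_t,\text{sign},e(x_t))$, whose law is determined by $(A_\sigma,B_\sigma)$. By Fact A.4, $\mathrm{conv}(\mathcal E)$ has an $L_2(\mathcal D)$ cover of radius $\delta$ and log-size $O_p(\delta^{-2p/(p+1)})$. Clip the members of this cover to $[\frac14,\frac34]$.

For $a'$ in this interval, $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a'))\le6(a-a')^2$. Every one-round law is therefore within divergence $6\delta^2$ of the law given by some pair from the cover. Comparing with the uniform mixture of the corresponding $T$-round laws gives
$$I\le O_p(\delta^{-2p/(p+1)})+6T\delta^2.$$
For $\delta=T^{-(p+1)/(4p+2)}$, this is at most $C_pT^{p/(2p+1)}$. Choose $n=\lceil8C_pT^{p/(2p+1)}\rceil$. Lemma 3.1 gives regret at least $\beta T/16=\Omega_p(T^{\alpha(p)})$.

To obtain one pair for all $T$, take the disjoint union of these domains. Let $\mathcal H$ consist of the binary functions supported in a single component, and let $\mathcal R$ be the product of the label classes. A set shattered by $\mathcal H$ lies in one component, so the mutual dimension is still at most $d$.

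For (c), let $k=\lfloor d/\log_2(12T)\rfloor$, and let $N$ be the least power of two that is at least $\sqrt{8T/k}$. The domain consists of $k$ copies of a Boolean cube with $N$ points, and $\mathcal H$ contains all binary functions. On each copy, a member of $\mathcal R$ equals $(1\pm\chi)/2$ for some Walsh character $\chi$. Thus $|\mathcal R|=(2N)^k\le2^d$.

By Parseval's identity, a sign vector on one copy has Fourier $\ell_1$ norm at most $\sqrt N$. So $\mathrm{conv}(\mathcal R)$ contains $\frac12+\sigma/(2\sqrt N)$ for every $\sigma$. Here $I\le T/N\le kN/8$, and Lemma 3.1 gives regret at least $T/(4\sqrt N)=\Omega(k^{1/4}T^{3/4})$. ∎

*Proof of Corollary 1.3.* Finite dimension suffices by Theorem 1.1. If the dimension is infinite, take a set of $T$ points shattered by both classes. Lemma 3.1 applies with $\varepsilon=1/\sqrt{32}$ and gives linear regret. ∎

## 4 Reduction to Linear Optimization Oracles

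The disagreement loss gives the linear problem with $\mathcal G=2\mathcal R-1$, where $\mathcal H$ may now be real-valued. We use two subroutines, both analyzed in Appendix C. The first learns a weight that determines how much of the prediction at each point is delegated to each oracle.

**Lemma 4.1.** *Let $K,n\ge1$. From $Kn$ unlabeled samples and $O(K^2n)$ oracle calls, one can construct $w:\mathcal X\to[0,1]$ such that*
$$\mathbb E\big[\mathsf{rad}_n(w\mathcal H)+\mathsf{rad}_n((1-w)\mathcal G)\big]=O\big(1/K+(dK/n)^{1/4}\big).$$
*Evaluating $w$ at a point takes $O(K)$ calls.*

The second is an approximate projection. As in OKK, it is implemented with the Frank–Wolfe method.

**Lemma 4.2.** *Let $\mathcal F\subseteq[-1,1]^{\mathcal X}$. Let $u_1,\dots,u_n:\mathcal X\to[-2,2]$ have average $\bar u$, where each $u_t$ is chosen before $x_t$ is drawn. From the pairs $(x_t,u_t(x_t))$ and $O(K)$ oracle calls for $\mathcal F$, one can compute $P\in\mathrm{conv}(\mathcal F)$ such that*
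$$\|\bar u-P\|^2+\|P-f\|^2\le\|\bar u-f\|^2+\Delta\quad\text{for all }f\in\mathrm{conv}(\mathcal F),$$
*where $\Delta\ge0$ and $\mathbb E\Delta=O(1/K+\mathsf{rad}_n(\mathcal F))$.*

**Overview of Algorithm 2.** One part of the prediction runs projected gradient ascent over $\mathrm{conv}(w\mathcal H)$. The other estimates the adversary's weighted average function and runs gradient ascent separately at each point.

> **Algorithm 2.** Use the epochs of Algorithm 1. In an epoch with $m\ge d$:
>
> 1. Set $K=\lceil(m/d)^{1/6}\rceil$, $n=\lfloor m/K\rfloor$ and $\eta=K^{-1/2}$. Construct $w$ from the earlier features. Choose any $P_1\in w\mathcal H$ and set $p_1=0$.
> 2. Divide the epoch into blocks of $n$ rounds. In block $i$, play $P_i+(1-w)p_i$.
> 3. After the block, obtain $P_{i+1}$ from Lemma 4.2 with $\mathcal F=w\mathcal H$ and $u_t=P_i+\eta g_t$.
> 4. Obtain $Q_i$ from Lemma 4.2 with $\mathcal F=(1-w)\mathcal G$ and $u_t=(1-w)g_t$. Let $p_{i+1}$ be $p_i+\eta Q_i$, clipped pointwise to $[0,1]$.

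*Proof of Theorem 1.4.* The predictions lie in $[0,1]$ because $0\le P_i\le w$. An epoch has at most $2K$ complete blocks, and an incomplete block costs at most $n$. Our parameters satisfy $dK/n=O(K^{-4})$. Hence the errors $\Delta_i$ and $\Delta_i'$ in steps 3 and 4 have expectation $O(1/K)$.

Let $\bar g_i$ be the average of the $g_t$ in block $i$. The regret against $h$ on the complete blocks is $n$ times
$$\sum_i\langle wh-P_i,\bar g_i\rangle+\sum_i\langle h-p_i,Q_i\rangle+\sum_i\langle h-p_i,(1-w)\bar g_i-Q_i\rangle.$$
Lemma 4.2 gives
$$\|P_{i+1}-wh\|^2\le\|P_i-wh\|^2-2\eta\langle wh-P_i,\bar g_i\rangle+\eta^2+\Delta_i.$$
By telescoping, the first sum is at most $(1+2K\eta^2+\sum_i\Delta_i)/(2\eta)$. The second obeys the same bound without the $\Delta_i$, since clipping is an exact projection. For the third, take $f=\bar u=(1-w)\bar g_i$ in Lemma 4.2. This bounds the $i$th term by $\sqrt{\Delta_i'}$.

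These three bounds do not depend on $h$, and each has expectation $O(\sqrt K)$. The epoch costs $O(n\sqrt K)=O(d^{1/12}m^{11/12})$, which also bounds the cost of an epoch with $m<d$. It uses $O(mK)$ oracle calls. Summing over epochs proves the theorem. ∎

## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy (2023). Optimal PAC bounds without uniform convergence. FOCS.
- R. Alexander (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica*.
- N. Alon, A. Gonen, E. Hazan, S. Moran (2021). Boosting simple learners. STOC.
- N. Alon, S. Hanneke, R. Holzman, S. Moran (2021). A theory of PAC learnability of partial concept classes. FOCS.
- N. Alon, S. Hanneke, S. Moran, T. Waknine (2026). Uniform convergence at optimal rate and scale. arXiv:2610.24336.
- G. Blanchard, G. Lugosi, N. Vayatis (2003). On the rate of convergence of regularized boosting classifiers. *JMLR*.
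- G. Buzaglo, E. Hazan (2026). Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760.
- M. Campos, W. Samotij (2024). Towards an optimal hypergraph container lemma. arXiv preprint.
- Y. Freund, R. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*.
- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*.
- D. Haussler, N. Littlestone, M. Warmuth (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*.
- W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*.
- M. Hopkins, D. Kane, S. Lovett, G. Mahajan (2024). Realizable learning is all you need. *TheoretiCS*.
- L. Hu, C. Peale (2023). Comparative learning: a sample complexity theory for two hypothesis classes. ITCS.
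- M. Jaggi (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML.
- A. Lazaric, R. Munos (2009). Hybrid stochastic-adversarial on-line learning. COLT.
- S. Lovett, R. Meka (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*.
- J. Matoušek (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*.
- P. Okoroafor, R. Kleinberg, M. P. Kim (2026). Oracle-efficient hybrid learning with constrained adversaries. arXiv:2603.04546.
- A. Rakhlin, K. Sridharan, A. Tewari (2011). Online learning: stochastic, constrained, and smoothed adversaries. NeurIPS.
- A. van der Vaart, J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- S. Voitovych, A. Block, A. Rakhlin, A. Shetty (2026). Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499.
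- C. Wu, M. Heidari, A. Grama, W. Szpankowski (2023). Expected worst case regret via stochastic sequential covering. *TMLR*.
- C. Wu, J. Sima, W. Szpankowski (2024). Oracle-efficient hybrid online learning with unknown distribution. COLT.
- Y. Yang (1999). Minimax nonparametric classification, Part I: rates of convergence. *IEEE Transactions on Information Theory*.
- Y. Yang, A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

## A Deferred Proofs from Sections 1 and 2

### A.1 Reference Lemmas

**Fact A.1** (Haussler, Littlestone and Warmuth, 1994; Alon, Hanneke, Holzman and Moran, 2021). A partial class of VC dimension at most $k$ has a predictor $\mathcal A$ that ignores the order of its training examples and satisfies the following. In every realizable sequence, at most $k$ examples are mispredicted when $\mathcal A$ is trained on all the others.

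**Fact A.2** (Haussler, 1995). Let $\mathcal F\subseteq[-1,1]^n$ have pseudo-dimension at most $d$, where $d\ge1$. For $0<\delta\le64$, any subset that is $\delta$-separated in the metric $\frac1n\|\cdot\|_1$ has size at most $(64/\delta)^d$. By Dudley's entropy bound, it follows that $\mathbb E_\sigma\sup_{f}\sum_i\sigma_if_i=O(\sqrt{dn})$.

**Fact A.3** (Lovett and Meka, 2015). Let finitely many vectors $v_j\in\mathbb R^n$ and numbers $s_j\ge0$ satisfy $\sum_je^{-s_j^2/16}\le n/16$. Then some $\chi\in[-1,1]^n$ has $\|\chi\|_1\ge n/4$ and $|\chi\cdot v_j|\le s_j\|v_j\|_2$ for all $j$.

**Fact A.4** (van der Vaart and Wellner, 1996, Section 2.6). If a binary class has VC dimension at most $p$, then for every $\mathcal D$ its convex hull has an $L_2(\mathcal D)$ cover of radius $\delta$ and log-size $O_p(\delta^{-2p/(p+1)})$.

**Fact A.5** (Rakhlin, Sridharan and Tewari, 2011; compare OKK, Proposition 1.3). If each $u_t:\mathcal X\to[-1,1]$ is chosen before $x_t\sim\mathcal D$ is drawn, then
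$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{t=1}^n\big(u_t(x_t)f(x_t)-\langle u_t,f\rangle\big)\le2\,\mathsf{rad}_n(\mathcal F).$$

We also use two consequences of convexity. If $\xi\in[0,1]$ has mean $\mu$, then
$$\mathbb Ee^{\xi}\le e^{2\mu}\qquad\text{and}\qquad\mathbb Ee^{-\xi}\le e^{-\mu/2}.\tag{1}$$

### A.2 Proof of Proposition 1.5

If $m<2\lambda$, any single function will do. Otherwise, cut $B=\lfloor m/(2\lambda)\rfloor$ disjoint blocks of length $2\lambda$ from $S$. Let $\mathcal Z$ be the family of their prefixes of lengths $\lambda,\dots,2\lambda-1$, counted with multiplicity. It has $M=B\lambda\ge m/4$ members.

For a tuple $Z=(z_1,\dots,z_i)$ and a word $\omega\in\{0,1,*\}^i$, let $Z^\omega$ consist of the examples $(z_j,\omega_j)$ with $\omega_j\ne*$. Put $f_{Z,\omega}=\mathcal A(Z^\omega)$, with $\mathcal A$ from Fact A.1. The list is
$$\mathcal L(S)=\{f_{Z,\omega}:Z\in\mathcal Z,\ Z^\omega\text{ realizable}\}.$$
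Its size is at most $m9^\lambda$.

A *fingerprint* is a finite realizable set $F$ of examples. Define
$$W(F,Z)=\{\omega:F\cup Z^\omega\text{ is realizable}\}.$$
This set contains the all-$*$ word. Let $e_F(Z,x)$ be the fraction of $\omega\in W(F,Z)$ for which
$$F\cup Z^\omega\cup\{(x,\,1-f_{Z,\omega}(x))\}$$
is realizable. This fraction does not depend on the order of $Z$. Finally, put
$$\bar e_F=\frac1M\sum_{Z\in\mathcal Z}\mathbb E_{x\sim\mathcal D}\,e_F(Z,x).$$

**Step 1: a leave-one-out bound.** For any tuple $Z$, write $Z_{-j}$ for $Z$ without its $j$th entry. We claim that
$$\sum_je_F(Z_{-j},z_j)\le3k.\tag{2}$$
The numerator of the $j$th term counts the words of $W(F,Z)$ whose $j$th letter is binary and is mispredicted from the other letters. By Fact A.1, the numerators sum to at most $k|W(F,Z)|$. Deleting the $j$th letter maps $W(F,Z)$ into $W(F,Z_{-j})$ and is at most three-to-one. So each denominator is at least $|W(F,Z)|/3$, which proves (2).

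**Step 2: a bound for many fingerprints.** Fix $F$. In a block $(z_1,\dots,z_{2\lambda})$, set
$$\xi_i=e_F((z_1,\dots,z_{i-1}),z_i),\qquad\lambda<i\le2\lambda.$$
Let $Y$ be the sum of these variables over all blocks.

Condition on the multiset $\{z_1,\dots,z_i\}$ and on $z_{i+1},\dots,z_{2\lambda}$. This determines $\xi_{i+1},\dots,\xi_{2\lambda}$ and leaves $z_i$ uniform in the multiset. By (2), the conditional mean of $\xi_i$ is at most $3k/\lambda$. Applying (1) along this reverse filtration, and using independence of the blocks, gives $\mathbb Ee^Y\le e^{6kB}$.

When the points are revealed in forward order, the conditional means sum to $M\bar e_F$. So (1) also gives $\mathbb Ee^{M\bar e_F/2-Y}\le1$. By Cauchy–Schwarz, $\mathbb Ee^{M\bar e_F/4}\le e^{3kB}$. Consequently, every fixed finite family $\mathfrak F$ of fingerprints satisfies
$$\mathbb E\max_{F\in\mathfrak F}\bar e_F\le\frac{12k}\lambda+\frac{16\log|\mathfrak F|}m.\tag{3}$$

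**Step 3: fingerprints for an adaptively chosen concept.** Let $c\in\mathcal C$ depend arbitrarily on $S$. Draw $x_1',\dots,x_\nu'$ from $\mathcal D$, independently of each other and of $S$. Let $\mathfrak F$ consist of all realizable labelings of subsets of these points. Then $|\mathfrak F|\le3^\nu$ and $\mathfrak F$ is independent of $S$, so (3) applies conditionally on $\mathfrak F$.

For $0\le s\le\nu$, let
$$F_s=\{(x_j',c(x_j')):j\le s,\ c(x_j')\ne*\}\in\mathfrak F,\qquad\Psi_s=\frac1M\sum_{Z\in\mathcal Z}\log|W(F_s,Z)|.$$
The sets $W(F_s,Z)$ decrease with $s$, and $0\le\Psi_s\le2\lambda\log3$.

Suppose that $\omega\in W(F_s,Z)$ and that $f_{Z,\omega}$ errs on $c$ at $x_{s+1}'$. Then either $\omega\notin W(F_{s+1},Z)$, or $\omega$ is counted by $e_{F_s}(Z,x_{s+1}')$. The fraction of words of the first kind is
$$1-\frac{|W(F_{s+1},Z)|}{|W(F_s,Z)|}\le\log\frac{|W(F_s,Z)|}{|W(F_{s+1},Z)|}.$$
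Average over uniform $Z\in\mathcal Z$, uniform $\omega\in W(F_s,Z)$, and the fresh point $x_{s+1}'$. Every $f_{Z,\omega}$ involved belongs to the list, so
$$\min_{f\in\mathcal L(S)}\mathrm{err}(f,c)\le\mathbb E[\Psi_s-\Psi_{s+1}\mid S,x_1',\dots,x_s']+\bar e_{F_s}.$$
Take expectations and average over $s=0,\dots,\nu-1$. The potential telescopes, and (3) gives
$$\mathbb E\min_{f\in\mathcal L(S)}\mathrm{err}(f,c)\le\frac{2\lambda\log3}\nu+\frac{12k}\lambda+\frac{16\nu\log3}m.$$
Choose $\nu=\lceil\sqrt{\lambda m}\rceil$. Since the dependence of $c$ on $S$ was arbitrary, the bound holds with the supremum over $c$ inside the expectation. ∎

### A.3 Proof of Lemma 2.2

Suppose that $\mathcal C_\gamma^+$ shatters a set $U$ of $n\ge32$ points. Then $\mathcal H$ shatters $U$, so $\mathcal G|_U$ has pseudo-dimension at most $d$. Choose a finite $\mathcal G'\subseteq\mathcal G|_U$ whose convex hull contains a witness for each of the $2^n$ patterns.

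For $j\ge0$, let $\delta_j=64(32/n)^{1/d}2^{-j}$, and let $N_j$ be a maximal $\delta_j$-separated subset of $\mathcal G'$. Stop when $N_j=\mathcal G'$. Fact A.2 gives $|N_j|\le2^{jd}n/32$. For $j\ge1$, each $v\in N_j$ has a parent $\pi_j(v)\in N_{j-1}$ within distance $\delta_{j-1}$, and hence $\|v-\pi_j(v)\|_2^2\le2n\delta_{j-1}$.

Apply Fact A.3 to the members of $N_0$ with threshold $0$, and to the differences $v-\pi_j(v)$ with threshold $4\sqrt{2jd}$. Its hypothesis holds because
$$\frac n{32}\sum_{j\ge0}(2/e^2)^{jd}\le\frac n{16}.$$
Summing along the chain of parents, every $g\in\mathcal G'$ satisfies
$$|\chi\cdot g|\le\sum_{j\ge1}4\sqrt{2jd}\,\sqrt{2n\delta_{j-1}}=O\big(\sqrt d\,n^{1/2-1/(2d)}\big).$$
The same bound holds on $\mathrm{conv}(\mathcal G')$.

Let $g$ witness the pattern $\mathbf 1[\chi>0]$, and let $g'$ witness its complement. Then $\chi\cdot(g-g')\ge\gamma\|\chi\|_1\ge\gamma n/4$. Therefore $n^{1/q}=O(\sqrt d/\gamma)$. Since $q\le2$, we obtain $n=O(d\gamma^{-q})$.

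For $\mathcal C^-_\gamma$, replace $(h,g)$ by $(1-h,-g)$. ∎

## B Deferred Proofs from Section 3

*Proof of Lemma 3.1.* Compare the learner with a hypothesis equal to $(1+\sigma)/2$ on $U$. Given $\sigma$, the function $r_t$ is independent of $h_t$. The expected excess loss at $x$ in round $t$ is therefore
$$2\varepsilon\,\mathbb E\big|h_t(x)-(1+\sigma_x)/2\big|.$$
Let $I_x$ be the mutual information between $\sigma_x$ and the observations. If these were independent, the last expectation would equal $\frac12$. By Pinsker's inequality, it is at least $\frac12-\sqrt{I_x/2}$.

The signs are independent, so $\sum_xI_x\le I\le n/8$. Averaging over $x$ and using concavity of the square root gives excess loss at least $\varepsilon/2$ per round.

For binary labels, $I$ is at most the average divergence from the law with fair-coin labels. This is $T\cdot\mathrm{KL}(\mathrm{Ber}(\frac12+\varepsilon)\,\|\,\mathrm{Ber}(\frac12))\le4\varepsilon^2T$. ∎

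*Proof of Lemma 3.2.* Let $N=\lceil n^{1/p}\rceil$, and let $U$ be any $n$ points of $\frac1N\{0,\dots,N-1\}^p$. For $z\in U$, let $\hat z$ be the unit vector in the direction of $(1,z)$. For $\theta=(\theta_0,\dots,\theta_p)$, put $s_\theta(z)=\mathrm{sign}(\theta\cdot\hat z)$, with $\mathrm{sign}(0)=1$. Define
$$\mathcal E=\{(1+s_\theta)/2:\theta_p>0\}.$$
Its members have the form $\mathbf 1[z_p+a_0+\sum_{1\le j<p}a_jz_j\ge0]$. They threshold a fixed function plus a member of a $p$-dimensional linear space, so their VC dimension is at most $p$. Taking $|a_0|$ large gives both constants.

Let $\theta$ be a standard Gaussian vector conditioned on $\theta_p>0$. The conditioning does not affect even functions of $\theta$, so
$$\Gamma_{zz'}:=\mathbb E\,s_\theta(z)s_\theta(z')=\frac2\pi\arcsin(\hat z\cdot\hat z')=\sum_{j\text{ odd}}a_j(\hat z\cdot\hat z')^j,\qquad a_j=\Theta(j^{-3/2}).$$
Each matrix $((\hat z\cdot\hat z')^j)_{z,z'}$ is positive semidefinite with unit diagonal.

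The map $z\mapsto\hat z$ is bi-Lipschitz on $[0,1]^p$, so $0<\hat z\cdot\hat z'\le\exp(-c_p'\|z-z'\|_2^2)$. If $j\ge C_pN^2$ with $C_p$ large enough, the off-diagonal entries in each row sum to at most
$$\sum_{v\in\mathbb Z^p\setminus\{0\}}e^{-c_p'C_p\|v\|_2^2}\le\tfrac12.$$
These matrices therefore have least eigenvalue at least $\frac12$. Summing over such $j$ shows that $\Gamma$ has least eigenvalue $\Omega_p(1/N)$.

Given $\sigma$, put $\varphi(\theta)=\sum_z(\Gamma^{-1}\sigma)_z\,s_\theta(z)$. Then $\mathbb E[\varphi s_\theta]=\sigma$, and
$$\mathbb E|\varphi|\le\sqrt{\sigma^\top\Gamma^{-1}\sigma}\le M:=C_p'\,n^{(p+1)/(2p)}.$$
Write $\varphi_+$ and $\varphi_-$ for the positive and negative parts of $\varphi$, and set
$$A_\sigma=\frac12+\frac{\mathbb E[\varphi_+s_\theta]}{4M},\qquad B_\sigma=\frac12+\frac{\mathbb E[\varphi_-s_\theta]}{4M}.$$
Each is a mixture of members of $\mathcal E$, with total weight at most $\frac12$, and of the constant $\frac12\in\mathrm{conv}(\mathcal E)$. So both lie in $\mathrm{conv}(\mathcal E)$ and take values in $[\frac14,\frac34]$. Their difference is $\sigma/(4M)$. ∎

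## C Deferred Proofs from Section 4

*Proof of Lemma 4.1.* Write $\Phi(w)=\mathsf{rad}_n(w\mathcal H)+\mathsf{rad}_n((1-w)\mathcal G)$. This is a convex function of $w$. We run Hedge with two experts at each point.

**Construction.** In step $s=1,\dots,K$, let
$$w_s(x)=\frac{2^{-\sum_{j<s}a_j(x)}}{2^{-\sum_{j<s}a_j(x)}+2^{-\sum_{j<s}b_j(x)}}\in(0,1).$$
Take fresh samples $z_1,\dots,z_n$, uniform signs $\sigma_i$, and a uniform index $J$. To define $a_s(x)$, replace $z_J$ by $x$. Let $h^\pm$ be the oracle's maximizer of $\sum_i\sigma_iw_s(z_i)h(z_i)$ when $\sigma_J$ is set to $\pm1$, and put
$$a_s(x)=\tfrac12\big(h^+(x)-h^-(x)\big).$$
Adding the two optimality inequalities shows that $a_s(x)\ge0$, and clearly $a_s(x)\le1$. Define $b_s$ in the same way from $\mathcal G$ and $1-w_s$. Output $w=\frac1K\sum_sw_s$.

Once the values of each $w_s$ on its own batch are stored, an evaluation takes at most $4K$ calls. Computing the stored values takes $O(K^2n)$ calls.

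**Reduction to the mean scores.** Let $\bar a_s(x)$ and $\bar b_s(x)$ be the conditional means of $a_s(x)$ and $b_s(x)$ given the earlier steps. Let $\bar a$ and $\bar b$ be their averages over $s$. By the definition of Rademacher complexity,
$$\Phi(w_s)=\langle w_s,\bar a_s\rangle+\langle1-w_s,\bar b_s\rangle.$$
The Hedge bound with multiplier $\frac12$ (Freund and Schapire, 1997) gives, at every $x$,
$$\sum_s\big(w_sa_s+(1-w_s)b_s\big)\le2\min\Big(\sum_sa_s,\sum_sb_s\Big)+2.$$
By (1), $\mathbb E\exp(\sum_sa_s(x)-2K\bar a(x))\le1$. Hence the positive part of $\sum_sa_s(x)-2K\bar a(x)$ has mean at most $1$, and the same holds for $b$. Together with convexity, this gives
$$\mathbb E\,\Phi(w)\le4\,\mathbb E\,\mathbb E_x\min(\bar a(x),\bar b(x))+6/K.\tag{4}$$

**Using the mutual dimension.** Condition on $w_1,\dots,w_K$. Given $x$ and $n-1$ other points $Z$, order all $n$ points randomly, attach random signs, and choose a uniform step $s$. Let $\kappa(x;Z)$ be the expected product of the sign attached to $x$ and the value at $x$ of the oracle's answer for $w_s\mathcal H$.

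Then $\kappa\in[0,1]$ is symmetric in $Z$, and $\bar a(x)=\mathbb E_Z\,\kappa(x;Z)$. For every $n$-tuple $z$ and set $V$ of indices,
$$\sum_{i\in V}\kappa(z_i;z_{-i})\le\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_{i\in V}\sigma_ih(z_i).\tag{5}$$

Draw $N=nK$ fresh points $x_1',\dots,x_N'$, and let $k=\lceil\sqrt{dN}\rceil$. Repeatedly remove $k$ indices whose points are distinct and pseudo-shattered by $\mathcal H$. Let $V_1$ be the remaining indices and $V_2$ the removed ones. On $V_1$, the class $\mathcal H$ has pseudo-dimension less than $k$. A set pseudo-shattered by $\mathcal G$ meets each removed group in at most $d$ points. So on $V_2$, the class $\mathcal G$ has pseudo-dimension at most $dN/k\le k$.

Let $Y_j$ be the average of $\kappa(x_j';Z)$ over all choices of $n-1$ other indices. Averaging (5) over all $n$-element sets of indices and using Fact A.2 gives
$$\frac1N\sum_{j\in V_1}Y_j=O\big(\sqrt{k/n}\big).$$
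Given $x_j'$, the variable $Y_j$ is a U-statistic with mean $\mu_j=\bar a(x_j')$. The variance of a U-statistic is at most the variance of its kernel times the ratio of its order to the sample size (Hoeffding, 1948). Thus $\mathrm{Var}(Y_j\mid x_j')\le\mu_j/K$.

When $\mu_j>0$, we have $\mu_j\le2Y_j+(\mu_j-Y_j)^2/\mu_j$. Sum this over $j\in V_1$, extending the sum of the last terms to all $j$ with $\mu_j>0$. We obtain
$$\mathbb E\,\frac1N\sum_{j\in V_1}\bar a(x_j')\le O\big(\sqrt{k/n}\big)+\frac1K.$$
The same argument applies to $\bar b$ on $V_2$. Adding the two bounds gives
$$\mathbb E_x\min(\bar a(x),\bar b(x))=O\big((dK/n)^{1/4}+1/K\big),$$
and (4) completes the proof. ∎

*Proof of Lemma 4.2.* Run Frank–Wolfe on $\frac1{2n}\sum_t(u_t(x_t)-f(x_t))^2$ over $\mathrm{conv}(\mathcal F)$. This objective has curvature constant at most $4$. Within $O(K)$ iterations, some iterate $P$ therefore has duality gap at most $1/K$ (Jaggi, 2013). That is,
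$$\frac1n\sum_t\big(u_t(x_t)-P(x_t)\big)\big(f(x_t)-P(x_t)\big)\le\frac1K\quad\text{for all }f\in\mathrm{conv}(\mathcal F).$$
Replacing the left side by $\langle\bar u-P,f-P\rangle$ costs $O(\mathsf{rad}_n(\mathcal F))$ in expectation, uniformly over $f,P\in\mathrm{conv}(\mathcal F)$. For the terms involving $u_t$, this follows from Fact A.5 applied to $\pm u_t/2$. For $Pf$ and $P^2$, it follows from symmetrization and contraction, using $4Pf=(P+f)^2-(P-f)^2$.

Set $\Delta=2\sup_f\langle\bar u-P,f-P\rangle\ge0$. Then $\mathbb E\Delta=O(1/K+\mathsf{rad}_n(\mathcal F))$, and expanding $\|\bar u-f\|^2$ around $P$ gives the stated inequality. ∎
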